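# Approximate Multiparametric Linear Programming at Fixed Relative Accuracy, in Time Almost Polynomial in the Shortest Lookup Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear program whose right-hand side depends affinely on $p$ parameters ranging over a simplex. An approximate solution can be stored as a lookup table. Each entry interpolates optimizers over a simplex, and is used on the part of that simplex satisfying at most one further linear inequality. Let $S$ be the length of the shortest such table with objective error at most $\epsilon$, and let $L$ be a given bound on the slopes of the value function. For every fixed $\delta>0$, we give an algorithm that builds a table with error at most $\epsilon+\delta L$ and length $S^{O(\log\log S)}$. Its running time is this bound times a polynomial in the input size. The number of parameters is arbitrary and does not enter the length bound. If the further inequality is not allowed, length and time are multiplied by $(p+1)^{O(1+\log S)}$. The exponents grow polynomially with $1/\delta$. We also show that recursive simplex subdivision cannot give such a guarantee. On a program with four variables that is solved exactly by $O(p^2)$ simplices, every subdivision scheme that replaces one vertex at a time needs $2^{\Omega(p)}$ simplices to reach a certain constant error.

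**Key Words.** Multiparametric programming, linear programming, approximation methods, lookup tables, complexity analysis, lower bounds.

## 1. Introduction

Multiparametric linear programming describes an optimizer of a linear program as an explicit function of parameters in the data (Ref. 1). In model predictive control, such a description replaces online optimization by a table lookup (Ref. 2). Its use is limited by its length, which can be exponential even with one parameter (Ref. 3).

Filippi (Ref. 4) proposed to shorten the description by accepting an error in the objective. Optimizers at the vertices of a simplex of parameters are interpolated, which preserves feasibility. When the error is too large, the simplex is split at a suitable point and the pieces are treated recursively. The scheme was extended to convex programs in Ref. 5 and to mixed-integer convex programs in Ref. 6.

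The complexity result of Ref. 4 is that the running time is polynomial in the number of simplices returned. This leaves the essential question unanswered, because that number is itself unknown. When the output is enormous, one cannot tell whether the instance has no short table or the algorithm has missed one. What one would like is a bound in terms of the shortest table that exists for the instance.

Bounds of this kind are known for planar problems. The worst-case rate of the sandwich algorithm was determined by Rote (Ref. 7), and comparisons with the best approximation of a given curve appear in Refs. 8–9. In higher fixed dimension, Arya, Arya, da Fonseca, and Mount (Ref. 10) found the optimal worst-case number of faces of a polytope approximating a convex body. Approximation algorithms for parametric objectives and right-hand sides are studied in Refs. 11–12. We know of no earlier guarantee relative to the shortest table that avoids an exponential dependence on the number $p$ of parameters. The closest analogues concern a different problem, that of finding a Boolean decision tree in quasipolynomial or almost polynomial time in the size of the best one (Refs. 13–14).

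In this paper, we give such a guarantee at fixed relative accuracy. We let a table entry carry one linear inequality in addition to those of its simplex. Suppose that some table of length $S$ has error at most $\epsilon$, and let $L$ bound the slopes of the value function. Without knowing $S$, our algorithm finds a table with error at most $\epsilon+\delta L$ and length

$$\exp\big(O(\delta^{-6}\,\ell\,\ln(2\ell/\delta))\big),\qquad \ell=1+\ln S,$$

in time equal to this bound times a polynomial in the input size (Theorem 5.1). The additional inequalities can be removed at a cost of a factor $(p+1)^{O(\delta^{-5}\ell)}$, which gives a table in the format of Ref. 4 (Corollary 5.1). Thus, at fixed $\delta$, the algorithm needs exponential time only when every table with error $\epsilon$ is itself very long.

The algorithm does not subdivide simplices, and we prove that this departure is necessary. We exhibit a program with an exact table of $O(p^2)$ simplices on which every splitting rule for the recursion of Ref. 4 needs $2^{\Omega(p)}$ simplices at a constant tolerance (Theorem 6.1).

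Both results rest on one observation, Lemma 4.1. On a random face of the parameter simplex, the vertices of a short table can hardly ever combine two small barycentric coordinates. It follows that the small coordinates interact, up to a small error, only through the few large ones. The algorithm treats the large coordinates as resources, enumerates prices for them, and discovers further resources by solving a linear program. Two of the tools are borrowed. Sampling with a union bound over linear functions is the sparsification argument of Althöfer (Ref. 15) and Lipton and Young (Ref. 16). Encoding an allocation by rounded prices of a regularized problem was used by Cummings, Ligett, Radhakrishnan, Roth, and Wu (Ref. 17).

## 2. Multiparametric Linear Programming

We consider the program

$$(\mathrm{LP}_\theta)\qquad \max_x\{c^Tx: Ax\le b+F\theta\}$$

on a simplex $\Theta\subset\mathbb R^p$ with affinely independent vertices $\theta^0,\dots,\theta^p$. All data are rational, and the program has a finite optimum at each vertex.

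We write $e_0,\dots,e_p$ for the unit vectors of $\mathbb R^{p+1}$, $|\cdot|$ for the $L_1$ norm, and $\|\cdot\|$ for the Euclidean norm. For an index set $I$, let $\mu(I)=\sum_{i\in I}\mu_i$. Barycentric coordinates identify $\Theta$ with

$$\Delta=\{\mu\in\mathbb R^{p+1}:\mu\ge0,\ |\mu|=1\}.$$

For every $\mu\ge0$, define

$$\phi(\mu)=\max_x\Big\{c^Tx:Ax\le\sum_i\mu_i(b+F\theta^i)\Big\},\qquad \psi(\mu)=\phi(\mu)-\sum_i\mu_i\phi(e_i).$$

On $\Delta$, $\phi$ is the value function. The function $\psi$ is concave, positively homogeneous, and piecewise linear, and $\psi(e_i)=0$. Let $\mathcal A$ be the finite set of gradients of its full-dimensional pieces. Each $a\in\mathcal A$ satisfies $a_i\ge\psi(e_i)=0$.

We assume that we are given a rational *slope bound* $L>0$, that is, an upper bound on the entries of these gradients. Thus,

$$\psi(\mu)=\min\{a^T\mu:a\in\mathcal A\},\qquad \mathcal A\subset[0,L]^{p+1}. \tag{1}$$

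In words, no affine piece of the value function exceeds that function by more than $L$ at a vertex of $\Theta$. If the value function is $L_0$-Lipschitz on $\Theta$ in some norm, then $L=2L_0\operatorname{diam}\Theta$ is a slope bound. From (1),

$$0\le\psi(\mu)\le\psi(\mu+\nu)\le\psi(\mu)+L|\nu|,\qquad\text{for all }\mu,\nu\ge0. \tag{2}$$

By a simplex we always mean a $p$-dimensional simplex $\sigma\subseteq\Delta$. Let $\psi_\sigma$ be the linear function that agrees with $\psi$ at the vertices of $\sigma$. Interpolating optimizers at these vertices gives a feasible solution throughout $\sigma$ (Ref. 4, Proposition 3.2), and its objective error is $\psi-\psi_\sigma$. No affine solution that is feasible on $\sigma$ has a smaller error.

**Definition 2.1.** An *$\epsilon$-table* is a finite list of entries $(\sigma,R)$, where $\sigma$ is a simplex and the region $R$ is the intersection of $\sigma$ with a closed halfspace. The regions cover $\Delta$, and $\psi-\psi_\sigma\le\epsilon$ on $R$ for every entry. The table is *plain* if $R=\sigma$ for every entry. We denote by $K(\epsilon)$ the least length of an $\epsilon$-table.

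Regions may overlap, and any entry whose region contains the parameter may be used. The tables of Ref. 4 are plain. Since $\psi$ is piecewise linear, $K(\epsilon)$ is finite for all $\epsilon\ge0$.

**Proposition 2.1.** For each entry $(\sigma,R)$ of an $\epsilon$-table, there is $a\in[0,L]^{p+1}$ such that $\psi(\mu)\le a^T\mu$ for all $\mu\ge0$, and $a^T\mu\le\psi_\sigma(\mu)+\epsilon$ for all $\mu\in R$.

**Proof.** If $R$ is empty, take any $a\in\mathcal A$. Otherwise, apply the minimax theorem to $a^T\mu-\psi_\sigma(\mu)$ with $\mu\in R$ and $a\in\operatorname{conv}\mathcal A$. □

The proof works for any closed convex $R\subseteq\sigma$. Hence, allowing such regions would not reduce $K(\epsilon)$.

**Definition 2.2.** Let $J\subseteq\{0,\dots,p\}$. A vector $\lambda\in\mathbb R^{p+1}$ is *$J$-admissible* if $\psi(z)\le\lambda^Tz$ for every $z\ge0$ having at most one nonzero coordinate outside $J$. For an integer $k\ge1$, let

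$$Q(J,k)=\{\mu\in\Delta:\mu_i\le1/k,\text{ for all }i\notin J\}.$$

An admissible vector is nonnegative, as one sees by taking $z=e_i$.

## 3. Algorithm

Fix integers $r,k\ge1$, and set

$$\kappa=rk,\qquad \rho=L/r^2,\qquad h=L/(2r^3\kappa^2).$$

Let $J$ be a nonempty index set with $|J|\le\kappa$, and let $I$ be its complement. Vectors of $\mathbb R^J$ are regarded as vectors of $\mathbb R^{p+1}$ by adding zeros. We introduce an extra index $*$, with $e_*=0$.

For a *price vector* $\pi\in[0,2L]^J$ and $i\in I\cup\{*\}$, let $u^i=u^i(\pi)$ be the unique optimizer of

$$H_i(\pi)=\max\{\psi(e_i+u)-\pi^Tu-(\rho/2)\|u\|^2:u\in\mathbb R^J,\ u\ge0\}, \tag{4a}$$

and let

$$z^i=e_i+u^i. \tag{4b}$$

Problem (4a) is a convex quadratic program in $(x,u)$. We shall use three properties.

(P1) The function $H_i$ is convex and differentiable with gradient $-u^i$, and $u^i$ is $(1/\rho)$-Lipschitz in the Euclidean norm. This is the standard fact that the conjugate of a $\rho$-strongly convex function has a $(1/\rho)$-Lipschitz gradient (Ref. 18, Proposition 12.60).

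(P2) If $\pi_j=2L$, then $u^i_j=0$. Otherwise, by (2), setting $u^i_j$ to zero would improve the objective.

(P3) For every $u\in\mathbb R^J$ with $u\ge0$,

$$\psi(e_i+u)\le\psi(z^i)+(\pi+\rho u^i)^T(u-u^i).$$

To see this, compare $u^i$ with $u^i+t(u-u^i)$, use concavity, and let $t$ decrease to $0$.

We say that $\pi$ is *retained* if its entries are multiples of $h$ and $|u^*(\pi)|\le1$. With a retained $\pi$ we associate the vector $\lambda=\lambda(\pi)$ given by

$$\lambda_j=\pi_j+2L/r\quad(j\in J),\qquad \lambda_i=\psi(z^i)-(\pi+\rho u^i)^Tu^i\quad(i\in I).$$

We also associate with it a family $\Sigma(\pi)$ of at most $\kappa$ simplices. If $z^*=0$, the family consists of the simplex with vertices $z^i/|z^i|$, $i\in I$, and $e_j$, $j\in J$. If $z^*\ne0$, it consists of the simplices obtained from that one by replacing a vertex $e_j$ such that $z^*_j>0$ with $z^*/|z^*|$. In each case, the vertices are linearly independent.

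**Proposition 3.1.** If $\pi$ is retained, then $\lambda$ is $J$-admissible and

$$\lambda^Tz^i-\psi(z^i)\le(2L/r)|z^i|,\qquad\text{for all }i\in I\cup\{*\}. \tag{5}$$

**Proof.** Apply (P3) for the index $*$ with $u=0$ and with $u=2u^*$. Homogeneity gives

$$\psi(u^*)=(\pi+\rho u^*)^Tu^*,$$

and then (P3) becomes

$$\psi(u)\le(\pi+\rho u^*)^Tu. \tag{6}$$

Let $i\in I$. Applying (P3) with $u=0$, and then (2) and (6), we get

$$\rho\|u^i\|^2\le\psi(z^i)-\pi^Tu^i\le L+\psi(u^i)-\pi^Tu^i\le L+\rho\|u^*\|\,\|u^i\|.$$

Since $\|u^*\|\le1$, this gives $\|u^i\|^2\le r^2+\|u^i\|$, so that $\|u^i\|\le2r$. Therefore, all entries of $\rho u^i$ lie in $[0,2L/r]$, for every $i\in I\cup\{*\}$.

Now (P3) and (6) imply $\psi(e_i+u)\le\lambda^T(e_i+u)$, for all $i\in I\cup\{*\}$ and all nonnegative $u\in\mathbb R^J$. By homogeneity, $\lambda$ is $J$-admissible. Finally,

$$\lambda^Tz^i-\psi(z^i)=(2L/r)|u^i|-\rho\|u^i\|^2,$$

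which proves (5). □

**Proposition 3.2.** For every $\mu\in\Delta$, there are a retained $\pi$ and a simplex $\sigma\in\Sigma(\pi)$ such that $\mu\in\sigma$ and

$$\lambda(\pi)^T\mu-\psi_\sigma(\mu)\le6L/r.$$

**Proof.** Let $\beta=1/(r\kappa)$, and let $\nu_j=\max\{\mu_j-\beta,0\}$ for $j\in J$. Put $\mu_*=1$, and define

$$U(\pi)=\sum_{i\in I\cup\{*\}}\mu_iu^i(\pi).$$

Let $\bar\pi$ minimize

$$\pi^T\nu+\sum_{i\in I\cup\{*\}}\mu_iH_i(\pi)$$

over those $\pi\in[0,2L]^J$ for which $\pi_j=2L$ whenever $\nu_j=0$. By (P1), the gradient of this function is $\nu-U(\pi)$.

If $\nu_j>0$, then (P2) shows that the $j$th partial derivative is positive at $\pi_j=2L$. Hence, $\bar\pi_j<2L$. Consequently $U_j(\bar\pi)\le\nu_j$, with equality if $\bar\pi_j>0$.

Round each entry of $\bar\pi$ down to a multiple of $h$, obtaining $\pi$. Entries equal to $0$ or $2L$ do not change. By (P1),

$$\|U(\pi)-U(\bar\pi)\|\le2\sqrt\kappa\,h/\rho\le\beta.$$

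Define $w\in\mathbb R^J$ by $w_j=\mu_j-U_j(\pi)$. If $\nu_j=0$, then $w_j=\mu_j\in[0,\beta]$ by (P2). If $\nu_j>0$, then $w_j\ge0$, and $w_j\le2\beta$ whenever $\pi_j>0$. Thus,

$$w\ge0,\qquad \pi^Tw\le4L\beta\kappa=4L/r.$$

Moreover, $|u^*(\pi)|\le|U(\pi)|\le\mu(J)\le1$, so $\pi$ is retained. We have obtained the decomposition

$$\mu=\sum_{i\in I}\mu_iz^i+z^*+w.$$

If $z^*\ne0$, move the largest possible multiple of $z^*$ from $w$ into the second term, keeping the remainder nonnegative. This cancels a coordinate $j$ of $w$ with $z^*_j>0$. Whether or not $z^*=0$, it follows that $\mu$ lies in some $\sigma\in\Sigma(\pi)$ and, as $\psi\ge0$,

$$\psi_\sigma(\mu)\ge\sum_{i\in I}\mu_i\psi(z^i)+\psi(z^*).$$

By (5) and $\lambda^Tw=\pi^Tw+(2L/r)|w|$, we conclude that

$$\lambda^T\mu-\psi_\sigma(\mu)\le(2L/r)|\mu|+\pi^Tw\le6L/r.\qquad\square$$

An admissible vector need not bound $\psi$ on all of $\Delta$. We test it by solving the linear program

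$$v=\max\{\psi(\mu)-\lambda^T\mu:\mu\in Q(J,k)\}, \tag{7}$$

which is feasible because $J$ is nonempty. Let $\bar\mu$ be an optimizer, and let

$$J'=\{i\notin J:\bar\mu_i=1/k\}. \tag{8}$$

Clearly, $|J'|\le k$.

**Proposition 3.3.** For every $\mu\in\Delta$,

$$\psi(\mu)\le\lambda^T\mu+\max\{v,0\}+L\mu(J').$$

**Proof.** Suppose first that $\mu(J')=0$. Then $(1-t)\bar\mu+t\mu\in Q(J,k)$ for small $t>0$. Concavity and the optimality of $\bar\mu$ give $\psi(\mu)-\lambda^T\mu\le v$.

In general, let $\mu'$ be obtained from $\mu$ by setting the coordinates in $J'$ to zero. By (2), homogeneity, and the first case,

$$\psi(\mu)\le\psi(\mu')+L\mu(J')\le\lambda^T\mu'+v|\mu'|+L\mu(J').$$

The assertion follows from $\lambda\ge0$ and $|\mu'|\le1$. □

Thus, $\lambda$ can be seriously wrong only for parameters that put weight on $J'$. For those parameters we add $J'$ to $J$, which leads to the following algorithm.

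**Algorithm 3.1**

*Input.* The program, the simplex $\Theta$, a slope bound $L$, and rationals $\epsilon\ge0$ and $0<\delta\le1$.

*Output.* An $(\epsilon+\delta L)$-table.

*Step 1.* Set $r=\lceil8/\delta\rceil$ and $k=1$.

*Step 2.* Empty the table and call Explore$(\{0\},1)$.

*Step 3.* If no failure occurred, return the table. Otherwise, double $k$ and go to Step 2.

*Procedure* Explore$(J,t)$. For every retained price vector $\pi\in[0,2L]^J$, do the following.

(a) Compute $\lambda=\lambda(\pi)$, and obtain $v$ and $J'$ from (7)–(8). If $v>\epsilon+L/r$, declare failure and abort all pending calls.

(b) For every $\sigma\in\Sigma(\pi)$, save an optimizer at each vertex of $\sigma$, and save the entry $(\sigma,R)$ with

$$R=\{\mu\in\sigma:\lambda^T\mu+L\mu(J')-\psi_\sigma(\mu)\le7L/r\}. \tag{9}$$

(c) If $t<r$, call Explore$(J\cup J',t+1)$.

In a call Explore$(J,t)$, we have $|J|\le1+(t-1)k\le\kappa$, so the preceding propositions apply.

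**Proposition 3.4.** If Step 2 ends without failure, then the saved list is an $(\epsilon+\delta L)$-table.

**Proof.** By Proposition 3.3 and test (a), the error on each region (9) is at most $\epsilon+8L/r\le\epsilon+\delta L$.

It remains to cover a given $\mu\in\Delta$. Consider a call Explore$(J,t)$ with $\mu(J)\ge(t-1)/r$; the first call is one. Take $\pi$ and $\sigma$ from Proposition 3.2. If $\mu(J')\le1/r$, then $\mu$ lies in the region (9). Otherwise, $\mu(J\cup J')>t/r$. This forces $t<r$, and the call Explore$(J\cup J',t+1)$ has the same property. Since $t$ increases each time, the first case eventually occurs. □

## 4. Error Bounding from a Short Table

We now show that test (a) cannot fail once $k$ is large compared with the logarithm of $K(\epsilon)$. The first step is combinatorial and does not involve the linear program.

**Lemma 4.1.** Let $\sigma_1,\dots,\sigma_S$ be simplices, let $J$ be an index set, and let $0<q\le1/e$. Let $G$ be a random set that contains each index $i\notin J$ independently, with probability $g_i\le q$, and contains no index of $J$. Then there are sets $D_1,\dots,D_S\subseteq G$, depending on $G$, with the following properties:

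(i) every vertex of $\sigma_s$ whose support lies in $J\cup G$ has at most one nonzero coordinate in $G\setminus D_s$;

(ii) $\displaystyle \mathrm E\max_s|D_s|\le\ln S+e^2q\sum_{i\notin J}g_i+e^2q^2|J|$.

**Proof.** Fix $s$. The vertices of $\sigma_s$ form a nonsingular matrix. Hence, they can be labeled $v^0,\dots,v^p$ so that $v^i_i>0$ for every $i$. For a set $C$ of labels, let $N(C)$ be the union of the supports of the vertices $v^i$, $i\in C$, with $J$ removed. By the labeling, $C\setminus J\subseteq N(C)$.

Start with $C=\emptyset$. As long as some vertex supported in $J\cup G$ has two nonzero coordinates in $G\setminus N(C)$, add its label to $C$. When this stops, let $D_s=N(C)$. Property (i) holds, and

$$N(C)\subseteq G,\qquad |N(C)|\ge2|C|.$$

Summing over all possible final sets $C$, we obtain

$$\mathrm E\,e^{|D_s|}\le\sum_{C:\,|N(C)|\ge2|C|}\ \prod_{i\in N(C)}(eg_i).$$

In each product, keep the factors indexed by $C\setminus J$. There are at least $|C\setminus J|+2|C\cap J|$ other factors, and each is at most $eq\le1$. Therefore,

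$$\mathrm E\,e^{|D_s|}\le\sum_C\ \prod_{i\in C\setminus J}(e^2qg_i)\prod_{j\in C\cap J}(e^2q^2)\le\exp\Big(e^2q\sum_{i\notin J}g_i+e^2q^2|J|\Big).$$

By the Jensen inequality, $\mathrm E\max_s|D_s|\le\ln\sum_s\mathrm E\,e^{|D_s|}$, and (ii) follows. □

The next theorem holds for any function $\psi$ of the form (1).

**Theorem 4.1.** Suppose that there is an $\epsilon$-table with at most $S$ entries. Let $r$ and $k$ be positive integers with

$$k\ge320\,r^4(1+\ln S),$$

and let $|J|\le rk$. Then every $J$-admissible vector $\lambda$ satisfies

$$\psi(\mu)\le\lambda^T\mu+\epsilon+L/r,\qquad\text{for all }\mu\in Q(J,k).$$

**Proof.** Repeating entries if necessary, write the table as $(\sigma_s,R_s)$, $s=1,\dots,S$. Let $a^s$ be the vectors given by Proposition 2.1. Put

$$\ell=1+\ln S,\qquad \eta=1/(8r^2\ell),\qquad q=1/(k\eta).$$

Then $q\le1/40$.

Fix $\mu\in Q(J,k)$, and draw $G$ as in Lemma 4.1 with $g_i=\mu_i/\eta\le q$. Define the random vector $\xi$ by $\xi_j=\mu_j$ for $j\in J$, $\xi_i=\eta$ for $i\in G$, and $\xi_i=0$ otherwise. Then $\mathrm E\,\xi=\mu$.

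Choose $s$ so that $\xi$ lies in the cone generated by $R_s$. Write $\xi=\sum_vt_vv$, where $v$ ranges over the vertices of $\sigma_s$ and $t_v\ge0$. Every vertex with $t_v>0$ is supported in $J\cup G$. After its coordinates in $D_s$ are set to zero, it has at most one nonzero coordinate outside $J$. By (2) and admissibility,

$$\psi(v)\le\lambda^Tv+Lv(D_s).$$

Multiplying by $t_v$ and summing gives

$$\psi_{\sigma_s}(\xi)\le\lambda^T\xi+L\eta|D_s|.$$

By Proposition 2.1, we also have $(a^s)^T\xi\le\psi_{\sigma_s}(\xi)+\epsilon|\xi|$ and $\psi(\mu)\le(a^s)^T\mu$. Hence, for every outcome,

$$\psi(\mu)\le\lambda^T\xi+\epsilon|\xi|+L\eta\max_s|D_s|+\max_s\,(a^s)^T(\mu-\xi). \tag{10}$$

We take expectations in (10). The first two terms give $\lambda^T\mu+\epsilon$.

For the third term, use Lemma 4.1 with $\sum g_i\le1/\eta$ and $q\eta|J|\le r$:

$$\eta\,\mathrm E\max_s|D_s|\le\eta\ln S+e^2q(1+r)\le\frac1{8r}+\frac{e^2}{20r}\le\frac1{2r}.$$

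For the last term, recall that a nonnegative random variable $X$ satisfies

$$\mathrm E\,e^{t(\mathrm EX-X)}\le\exp(t^2\,\mathrm EX^2/2),\qquad t>0;$$

this follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. The variables $a^s_i\xi_i$, $i\notin J$, are independent and nonnegative, and their second moments sum to at most $L^2\eta$. Therefore,

$$\mathrm E\max_s\,(a^s)^T(\mu-\xi)\le\inf_{t>0}\Big\{\frac{\ln S}t+\frac{tL^2\eta}2\Big\}=L\sqrt{2\eta\ln S}\le\frac L{2r}.$$

Adding these bounds proves the theorem. □

## 5. Complexity Analysis

The input size is the encoding length of all inputs of Algorithm 3.1. We use the fact that linear programs and convex quadratic programs with rational data can be solved exactly in polynomial time (Ref. 19).

**Theorem 5.1.** Let $L$ be a slope bound, let $\epsilon\ge0$ and $0<\delta\le1$, and put $\ell=1+\ln K(\epsilon)$. Algorithm 3.1 returns an $(\epsilon+\delta L)$-table with at most

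$$N=\exp\big(C\,\delta^{-6}\,\ell\,\ln(2\ell/\delta)\big)$$

entries, where $C$ is an absolute constant. Its running time is at most $N$ times a polynomial in the input size.

**Proof.** By Proposition 3.1 and Theorem 4.1, no failure occurs when $k\ge320r^4\ell$. Hence, the algorithm stops with $k\le640r^4\ell$. By Proposition 3.4, its output is an $(\epsilon+\delta L)$-table.

For a given $k$, each call examines at most

$$B=(4r^3\kappa^2+1)^{\kappa}$$

price vectors. The recursion has $r$ levels, so at most $B+\dots+B^r\le2B^r$ price vectors are examined in all. Each produces at most $\kappa$ entries. Since $\kappa=rk=O(r^5\ell)$ and $r\le9/\delta$,

$$\ln(2\kappa B^r)=O\big(r\kappa\ln(r\kappa)\big)=O\big(\delta^{-6}\ell\ln(2\ell/\delta)\big).$$

Each price vector requires $O(p+1)$ linear and convex quadratic programs. Only index sets are passed to recursive calls, so encoding lengths do not accumulate along the recursion. All these programs have size polynomial in the input size and in $\ln k$. The powers of $\ln k$, and the $O(1+\ln k)$ executions of Step 2, are absorbed by increasing $C$. □

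For fixed $\delta$, the bound $N$ is $S^{O(\log\log S)}$ as $S=K(\epsilon)$ grows. It does not otherwise depend on the numbers of parameters, variables, or constraints.

A failure is also informative. By Theorem 4.1, a failure at stage $k$ proves that

$$\ln K(\epsilon)>k/(320r^4)-1.$$

Thus, the algorithm either completes a table or certifies that every $\epsilon$-table is long.

We next remove the additional inequalities.

**Corollary 5.1.** Under the assumptions of Theorem 5.1, a plain $(\epsilon+\delta L)$-table with at most

$$N\,(p+1)^{C'\delta^{-5}\ell}$$

entries can be computed in time equal to this bound times a polynomial in the input size. Here $C'$ is an absolute constant.

**Proof.** Consider an entry saved by Algorithm 3.1, and let $f$ be the left-hand side of the inequality in (9) minus $7L/r$. By (5), $f$ is negative at every vertex $z^i/|z^i|$ with $i\in I\setminus J'$. Hence, $f$ is positive at no more than $|J|+|J'|\le\kappa+1$ vertices of $\sigma$.

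As long as a simplex has an edge on which $f$ changes sign strictly, split it at the zero of $f$ on that edge. One piece has one positive vertex fewer, and the other has one negative vertex fewer. Starting with $n_+$ positive and $n_-$ negative vertices, we end with

$$\binom{n_++n_-}{n_+}\le(p+1)^{\kappa+1}$$

pieces. Every new vertex is a zero of $f$ on an edge of $\sigma$, so it has polynomial encoding length.

Keep the pieces on which $f\le0$. They cover $R$ if $R$ is full-dimensional. The full-dimensional regions already cover $\Delta$, since they are closed and their union is dense.

On a kept piece $\tau$, concavity gives $\psi_\tau\ge\psi_\sigma$, so the error is at most $\epsilon+\delta L$. Finally, $\kappa=O(\delta^{-5}\ell)$. □

Since $K(\epsilon)$ is at most the length of any plain $\epsilon$-table, both results apply when the comparison is with tables in the format of Ref. 4.

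## 6. A Lower Bound for Recursive Subdivision

We call a plain table *recursive* if its simplices are the leaves of a finite rooted tree of simplices with the following properties:

(i) the root is $\Delta$;

(ii) every internal node is the union of its children;

(iii) every child shares all its vertices but one with its parent.

Splitting a simplex at any of its points, and discarding the degenerate pieces, is such a step. Thus, the definition covers both algorithms of Ref. 4, all edge bisection schemes, and every other rule for choosing the splitting point, however much that rule knows about the instance.

Let $p=2n+1$. We relabel the barycentric coordinates by two *resources*, $1$ and $2$, and two disjoint sets $I_1,I_2$ of $n$ *customers* each. Consider the program

$$\begin{aligned}\max\quad&2x_1+2x_2+y_1+y_2,\\ \text{s.t.}\quad&x_1+y_1\le\mu(I_1),\qquad x_2+y_2\le\mu(I_2),\\ &4x_1+y_2\le\mu_1,\qquad\quad\ \ 4x_2+y_1\le\mu_2,\\ &x_1,x_2,y_1,y_2\ge0.\end{aligned} \tag{11}$$

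A customer gains most from its own resource, but it uses the other resource more economically.

The optimal value is zero at every vertex of $\Delta$, so $\psi=\phi$. A dual feasible solution remains feasible when its entries are capped at $2$, so $L=2$ is a slope bound.

**Theorem 6.1.** Program (11) has a plain $0$-table with at most $8p(p+1)$ entries. There is an absolute constant $c_0>0$ such that, for all sufficiently large odd $p$, every recursive $(1/2000)$-table for (11) has at least $2^{c_0p}$ entries.

To prove the theorem, we need some definitions and a lemma. Let

$$g(z)=z(I_1)+z(I_2)+(z_1+z_2)/4-\phi(z).$$

The vectors $(1,1,\frac14,\frac14)$, $(1,2,\frac14,0)$, and $(0,\frac12,\frac12,1)$ are dual feasible for (11), with the constraints taken in the order displayed. The first gives $g\ge0$. The second gives

$$z_2\le4g(z)+4z(I_2). \tag{12}$$

The third gives

$$\phi(z)\le z(I_2)/2+z_1/2+z_2, \tag{13}$$

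and therefore

$$z_1\ge4z(I_1)-4g(z)-3z_2. \tag{14}$$

The same inequalities hold with the labels $1$ and $2$ exchanged.

A vector $z\ge0$ is of *type 1* if

$$z(I_1)>0,\qquad z(I_2)+z_2\le z(I_1)/10.$$

Such a vector is *supplied* if $z_1\ge2z(I_1)$, and *unsupplied* otherwise. Type 2 is defined symmetrically. No vector has both types.

**Lemma 6.1.** If a simplex has an unsupplied vertex of one type and a supplied vertex of the other type, then the interpolation error is at least $1/32$ at some point of the edge joining them.

**Proof.** By symmetry, let $u$ be a positive multiple of an unsupplied vertex of type 1, and let $w$ be a positive multiple of a supplied vertex of type 2. Scale them so that $u(I_1)=1$ and $w_2=1/2$. Then $u_1<2$ and $w(I_2)\le1/4$.

By (13) and its symmetric version,

$$\phi(u)\le u_1/2+1/10,\qquad \phi(w)\le1/4+1/40.$$

For the parameter $u+w$, the point $x_1=u_1/4$, $y_1=1/2$, $x_2=y_2=0$ is feasible. Hence,

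$$\phi(u+w)-\phi(u)-\phi(w)\ge1/8.$$

Finally, $|u|\le3.1$ and $|w|\le0.775$. Dividing by $|u+w|<4$ proves the lemma. □

**Proof of Theorem 6.1.** *The exact table.* Give height $0$ to the vectors $e_1$ and $e_2$. For $j=1,2$ and $i\in I_j$, give heights $0$, $2$, and $1$ to the vectors $e_i$, $e_i+4e_j$, and $e_i+e_{3-j}$, respectively.

Then $\phi(\mu)$ is the largest total height of a nonnegative combination of these vectors equal to $\mu$. Indeed, such a combination aggregates to a feasible solution of (11), and a feasible solution can be distributed among the customers in proportion to their coordinates.

The heights define a regular subdivision of the orthant. Like every regular subdivision, it can be refined to a triangulation using the same vectors (Ref. 20, Chapter 2). On each resulting simplicial cone, $\phi$ is linear.

The generators of one cone, together with the origin, span a lattice simplex of volume at least $1/(p+1)!$. These lattice simplices have disjoint interiors and lie in

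$$\{z\ge0:z(I_1\cup I_2)\le1,\ z_1+z_2\le4\},$$

whose volume is $8/(p-1)!$. Hence, there are at most $8p(p+1)$ cones.

*The lower bound.* Let $\epsilon=1/2000$, and consider a recursive $\epsilon$-table with $S$ entries. Put

$$k=\lceil320\cdot128^4(1+\ln S)\rceil.$$

We first prove the following claim:

> No node of the tree has $k$ unsupplied vertices of one type and $k$ supplied vertices of the other type. (15)

Suppose that a node $\sigma$ has such vertices. By Lemma 6.1, it has $k$ vertex-disjoint edges, each containing a point with error at least $1/32$. The average of these points has error at least $1/32$, by concavity. Its barycentric coordinates in $\sigma$ are at most $1/k$.

In those coordinates, the error function $\psi-\psi_\sigma$ vanishes at the vertices. It has the form (1) with $L=2$, because $0\le a^Tv-\psi(v)\le2$ for every $a\in\mathcal A$ and every vertex $v$ of $\sigma$. The leaves below $\sigma$ form an $\epsilon$-table for it with at most $S$ entries.

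Theorem 4.1, with $J=\emptyset$, $\lambda=0$, and $r=128$, now bounds the error at the average by $\epsilon+1/64<1/32$. This contradiction proves (15).

Next, apply Lemma 4.1 to the leaves, with $J=\{1,2\}$ and $g_i=q=10^{-4}$ for every customer. Let $G_j=G\cap I_j$. We prove that every outcome satisfies

$$\min_j|G_j|-|G|/8-51\max_s|D_s|<2k. \tag{16}$$

We may assume that $G$ is nonempty. Define

$$\xi=\sum_{i\in G}e_i+4|G_1|e_1+4|G_2|e_2.$$

Then $|\xi|=5|G|$, $\phi(\xi)=2|G|$, and $g(\xi)=0$.

Take a leaf $\sigma_s$ containing $\xi/|\xi|$, and let $D=D_s$. Write $\xi=\sum_vt_vv$ over those vertices of $\sigma_s$ that have $t_v>0$. By Lemma 4.1, each of them has at most one nonzero coordinate in $G\setminus D$.

Put $\gamma(z)=g(z)+z(D)$. The sum $\sum_vt_vg(v)$ equals the interpolation error at $\xi$, which is at most $\epsilon|\xi|$. Hence,

$$\sum_vt_v\gamma(v)\le5\epsilon|G|+|D|.$$

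Call a customer $i\in G\setminus D$ *regular* if

$$\sum_{v:\,v_i>0}t_v\gamma(v)\le1/50.$$

These sums involve disjoint sets of vertices. Thus, at most $|G|/8+50|D|$ customers of $G\setminus D$ are not regular. If (16) fails, each of $I_1$ and $I_2$ therefore contains at least $2k$ regular customers. We show that this is impossible.

Let $i\in I_1$ be regular. Since $\sum_vt_vv_i=1$, some vertex of the leaf has a positive multiple $w$ with $w_i=1$ and $\gamma(w)\le1/50$. The support of $w$ lies in $\{1,2,i\}\cup D$, so $w(I_2)\le w(D)$. By (12) and (14),

$$w_2\le4/50,\qquad w_2+w(D)\le1/10,\qquad w_1\ge4w(I_1)-16/50\ge2w(I_1).$$

Thus, $w$ is a supplied vector of type 1.

Now take any node on the path from the root to this leaf. The vector $w$ is a nonnegative combination of the vertices of that node. By averaging, one of the vertices used, say $z$, satisfies

$$z_i>0,\qquad z_2+z(D)\le z_i/10.$$

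Its support also lies in $\{1,2,i\}\cup D$, so $z$ is of type 1. Different regular customers give different vertices, as their supports show. The same argument applies to $I_2$.

Consequently, every node on the path has at least $2k$ vertices of each type, and the leaf has at least $2k$ supplied vertices of each type. The root has no supplied vertex.

Consider the first node on the path having $k$ supplied vertices of one type. Only one vertex changes at each step, so this node has fewer than $k$ supplied vertices of the other type. It therefore has more than $k$ unsupplied vertices of that other type, which contradicts (15). This proves (16).

To conclude, take expectations in (16). The variables $|G_1|$ and $|G_2|$ are independent, with mean $qn$ and variance at most $qn$. Hence,

$$\mathrm E\min_j|G_j|\ge qn-\sqrt{qn},\qquad \mathrm E|G|/8=qn/4.$$

By Lemma 4.1,

$$51\,\mathrm E\max_s|D_s|\le51\ln S+51e^2q^2(2n+2)\le51\ln S+qn/4.$$

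It follows that

$$qn/2-\sqrt{qn}\le2k+51\ln S.$$

The right-hand side is $O(1+\ln S)$, and the theorem follows. □

On the same instances and at the same tolerance, take $\epsilon=0$ and $\delta=1/4000$ in Section 5. Theorem 5.1 gives a table of length $p^{O(\log\log p)}$, and Corollary 5.1 gives a plain table of length $p^{O(\log p)}$.

## 7. Conclusions

We have shown that, given a slope bound and a fixed relative accuracy, a feasible approximate solution of a multiparametric linear program can be computed in time almost polynomial in the length of the shortest interpolation table, for any number of parameters. We have also shown that subdivision replacing one vertex at a time can be exponentially worse than the shortest table, whatever the splitting rule.

The positive result has definite limits. Its exponent is polynomial in $1/\delta$, so it gives no polynomial dependence on the accuracy, and its constants are too large for it to be a practical method as stated. The regions overlap, and the resulting solution need not be continuous. The comparison is with tables that interpolate on simplices; a piecewise affine solution on general polyhedra may be much shorter.

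Two questions remain open. The first is whether the factor $\log\log S$ in the exponent can be removed. It arises only from the fineness of the price grid in Section 3. The second is whether a quasipolynomial guarantee survives when $\delta$ is inversely polynomial in $p$.
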